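# Compressing the Known Part of an Undirected Probabilistic Network using Approximate Model Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial compilation prepares a probabilistic model for learning by eliminating the variables whose weights are known. Approximate model counters speed up this elimination, but its output can be exponential in the number of trainable parameters. We avoid this blow-up for reliability queries by compiling into a smaller network instead of a circuit. Consider an undirected network with independent edges that meets the trainable edges and the queries in $k$ vertices. In randomized polynomial time, it can be replaced by a reweighted minor with $\mathrm{poly}(k,1/\varepsilon,\log(1/\zeta))$ edges, whatever its original size. The degree of the polynomial is a large absolute constant. For all values of the trainable parameters at once, every two-terminal reliability $P$, and each of its derivatives with respect to a logit, changes by at most $\varepsilon P+\zeta$. In contrast, exact elimination can require $2^{k-1}-1$ constants. We also give upper and lower size bounds for queries that connect more vertices. For directed networks, we obtain a polynomial bound after a small shift of the known probabilities.

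**Keywords:** Model Counting · Parameter Learning · Network Reliability · Vertex Sparsification

## 1 Introduction

Neurosymbolic systems such as DeepProbLog [12] learn the weights of a symbolic probabilistic model by gradient descent. Every step needs a weighted model count (WMC) and its derivatives at new weights. The model is therefore usually compiled once into an arithmetic circuit (AC), which is cheap to evaluate and differentiate [4].

Often only some of the weights are learned. Dierckx, Dubray and Nijssen [5] exploit this with *partial* compilation: a residual formula without trainable variables becomes a constant, supplied by an approximate model counter. One of their two applications is the reliability of power and water networks. Their method makes each constant cheaper, but it may need a different constant for every assignment of the trainable variables. This raises a basic question. Can the known part of a network be summarized in a size that is polynomial in its interface with the trainable part?

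In this work, we show that it can for two-terminal queries in undirected networks, up to a relative error $\varepsilon$ and an additive error $\zeta$ that may be exponentially small. If the interface has $k$ vertices, the summary is a network with $\mathrm{poly}(k,1/\varepsilon,\log(1/\zeta))$ edges. It is computed once, with polynomially many calls to an approximate counter. It preserves values and gradients for all parameters simultaneously, so the rest of training takes time independent of the original network. We also prove that exact summaries need exponential size. Approximation thus reduces the size of a partially compiled model exponentially, in addition to reducing the cost of its constants.

## 2 Related Work

Several methods approximate the compilation step of learning. For the partial ACs of [5], the magnitude of a derivative exceeds the true magnitude by at most $\varepsilon(3/4+\varepsilon/2)$, but no polynomial size bound is given. Badreddine et al. [2] compress intermediate circuits as tensor trains, with an additive error that depends on the ranks retained. One can also store sampled connectivity patterns of the interface. This gives an additive error, and needs about $1/\zeta$ samples to detect events of probability $\zeta$.

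Feng, Fu and Guo [6] recently gave a fully polynomial randomized approximation scheme (FPRAS) for two-terminal reliability, in directed and undirected graphs. It handles one weight vector per run and reads the whole network. Their contraction step, the reliable backbones of Chechik et al. [3], and the uncertain-graph sparsifiers of Parchas et al. [15] simplify a network, but may keep all its vertices. Summaries whose size depends only on the terminals are known for other quantities, such as minimum cuts [10] and electrical flows [11]. To our knowledge, no polynomial bound of this kind has been published for reliability.

The outline of our algorithm comes from Li and Schild [11], who treat electrical flows. They repeatedly make an unbiased random change to an edge of low importance and analyze the resulting martingale. Reliability has no comparable linear algebra, so we control importance with correlation inequalities [7,16] and a tail bound on pivotal edges. The classical square-root bound of Moore and Shannon [13] is just too weak for this purpose. Our proof of the tail bound borrows the exploration estimate of [1,14], the random marks used in Hutchcroft's two-ghost inequality [9], and shrinkage under random restrictions from formula complexity (see [8]).

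## 3 Learning with Compressed Networks

This section defines what a summary must preserve, describes the algorithm that builds one, and states its guarantee.

**Problem Setting** A *network* $G$ is a finite multigraph in which each edge $e$ is *open* independently with a known probability $p_e$. It is undirected unless stated otherwise. We write $\omega$ for the set of open edges, and call $e$ *uncertain* if $0<p_e<1$. A set $T$ of $k\ge2$ vertices, the *terminals*, forms the interface.

An *extension* is a random graph $H$, independent of $\omega$, on a fixed finite vertex set that intersects $V(G)$ exactly in $T$. Its distribution is arbitrary. A *query* of arity $r$ is a set $U$ of at most $r$ vertices of $H$. We write $P_G[H,U]$ for the probability that $U$ lies in one component of $\omega\cup H$. In a learning task, $H$ consists of the open trainable edges, and $T$ contains the vertices of $G$ that are queried or incident to a trainable edge. Two-terminal reliability is the case $r=2$.

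A network $\tilde G$ with the same terminals is an *$(\varepsilon,\zeta)$-substitute* of arity $r$ if, for every extension and every query of arity $r$,

$$\big|P_{\tilde G}[H,U]-P_G[H,U]\big|\le \varepsilon\,P_G[H,U]+\zeta. \tag{1}$$

A *reweighted minor* is obtained by deleting edges and non-terminal vertices, contracting edges, and changing probabilities. Several terminals may end up at the same vertex.

**Partial Compilation** Algorithm 1 never branches on a trainable variable. It first joins one terminal to each of the others by an *auxiliary* edge of probability $\zeta/(4k)$ (line 2). These edges keep all connection probabilities away from zero. They are never modified and do not count as uncertain.

For $S\subseteq T$ with $2\le|S|\le r$, let $B_S$ be the event that $S$ is connected, and let $\tau_S(p)$ be its probability. Put $q_e=\min(p_e,1-p_e)$ and $\partial_e=\partial/\partial p_e$. The *score* of an uncertain edge is

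$$\sigma_e=\sum_S\frac{q_e\,\partial_e\tau_S(p)}{\tau_S(p)}=\sum_S\left(\frac{\tau_S(p+q_e\mathbf 1_e)}{\tau_S(p)}-1\right). \tag{2}$$

The second form holds because $\tau_S$ is affine in $p_e$. It lets us estimate scores with any counter `Approx-WMC` that attains a requested relative error with a requested confidence (line 4). The probability of the edge with the lowest estimate then moves by $\pm q_e$ (line 6). This step is unbiased for every query, and it makes the edge certain with probability at least $1/2$.

**Algorithm 1:** Compression of the known network

```
1  Function Compress(G, T, M)
       input  : A network G, terminals T and a target size M
       output : A reweighted minor of G with at most M edges
2      add the auxiliary edges
3      while the number m of uncertain edges exceeds M do
4          estimate every score σ_e within ±1/m      // Uses Approx-WMC
5          e ← an uncertain edge with the smallest estimate
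6          p_e ← p_e + q_e or p_e − q_e, each with probability 1/2
7      end
8      remove the auxiliary edges
9      delete edges with p_e = 0; contract edges with p_e = 1
10     return G without its isolated non-terminal vertices
```

Two facts drive the analysis. First, the score bounds the relative effect of a step on every query in every extension, although it involves only $k^r$ probabilities. Second, the scores of $m$ edges sum to $O(m^a)$ for an absolute constant $a<1/2$, when $k$, $r$ and $\zeta$ are fixed. The squared relative errors therefore sum to $O(\sum_{m>M}m^{2a-2})$. This is small for large $M$, however many edges are removed.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $G$ be an undirected network with $k$ terminals, let $2\le r\le k$ and $\varepsilon,\zeta,\delta\in(0,1/2]$, and put*

$$M=\left\lceil\Big(\frac{k^r}{\varepsilon}\,\log\frac2\zeta\,\log\frac2\delta\Big)^{C}\right\rceil.$$

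*Algorithm 1 returns a reweighted minor of $G$ with at most $M$ edges. With probability at least $1-\delta$, it is an $(\varepsilon,\zeta)$-substitute of arity $r$. The expected number of calls to the counter is $O(|E(G)|^2k^r)$. For $r=2$ and rational inputs, the expected running time is polynomial in the input length.*

*(Proof in Appendix A).*

## 4 Consequences and Limits

We consider three questions: I) What does a substitute guarantee during learning? II) Are the approximation and the bound on the arity necessary? III) What holds for directed networks?

**I) What does a substitute guarantee during learning?** Let the law of $H$ depend on parameters $\theta$, with $|\partial_{\theta_i}\log\Pr_\theta[H]|\le1$. This holds when $\theta_i$ is a logit of one sigmoid or softmax distribution. Write $P$ and $\tilde P$ for the two probabilities in (1). Write $R_H$ and $\tilde R_H$ for their values given $H$. Then $\partial_{\theta_i}P=\mathbb E[R_H\,\partial_{\theta_i}\log\Pr_\theta[H]]$, and likewise for $\tilde P$. Since (1) applies to each fixed $H$,

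$$\left|\frac{\partial\tilde P}{\partial\theta_i}-\frac{\partial P}{\partial\theta_i}\right|\le\mathbb E\,|\tilde R_H-R_H|\le\varepsilon P+\zeta. \tag{3}$$

One event of probability $1-\delta$ gives (1) and (3) for all queries and all $\theta$. They thus hold for parameters chosen by an optimizer that has seen $\tilde G$. In particular, parameters that minimize the mean absolute error on $\tilde G$ are within $2(\varepsilon+\zeta)$ of the optimal loss on $G$.

For $r=2$ and independent trainable edges with probabilities $w_i$, we have $\partial_{\theta_i}\tilde P=w_i(1-w_i)(\tilde P|_{w_i=1}-\tilde P|_{w_i=0})$. The FPRAS of [6] estimates this within $\varepsilon\tilde P$. Its number of operations is polynomial in $M$, the size of $H$ and $1/\varepsilon$, and does not depend on $G$.

For $r=2$, the additive term can also be removed. Let $\tau$ be the smallest positive connection probability of two terminals of $G$. By Harris's inequality, every positive $R_H$ is at least $\tau^k$. If $R_H=0$, then $\tilde R_H=0$ for the output of Algorithm 1. Taking $\zeta=\varepsilon\tau^k$ therefore gives a purely relative error $2\varepsilon$ with $\mathrm{poly}(k,1/\varepsilon,\log(1/\tau))$ edges.

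**II) Are the approximation and the bound on the arity necessary?** Both are. The first part of the next theorem applies to any circuit of sums and products, and so to every exact partial AC. The second shows that the exponent of $k$ in Theorem 1 must grow linearly with $r$.

**Theorem 2.** *Let $k\ge2$.*

*(a) There are an undirected network with $k$ terminals and real probabilities, an extension with $2(k-1)$ trainable edges, and a two-terminal query with the following property. Every AC that computes the query exactly from the trainable probabilities uses at least $2^{k-1}-1$ distinct constants. Every $(0,0)$-substitute has at least that many uncertain edges.*

*(b) For $2\le r\le k$, there are an undirected network with $k$ terminals and a value $\zeta$ with $\log(1/\zeta)=O(r^3\log k)$ such that every $(1/2,\zeta)$-substitute of arity $r$ has at least $c\binom kr/(r^3\log k)-k$ edges. Here $c>0$ is absolute.*

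*(Proof in Appendix A).*

**III) What holds for directed networks?** Here a query asks for a directed path between two vertices. In (2), $S$ ranges over ordered pairs $(u,v)$ of distinct terminals, and $B_S$ is the event that $u$ reaches $v$. Auxiliary arcs are added in both directions. Line 9 keeps the terminals, the uncertain arcs and their endpoints. It replaces paths of probability-one arcs between these vertices by single arcs.

Let $\kappa$ be the larger of $1$ and the initial sum of the scores. It is a relative condition number for the connection probabilities of the terminals. Let $G_\lambda$ be obtained from $G$ by adding $\lambda$ to the log-odds of every uncertain arc.

**Theorem 3.** *Let $G$ be a directed network with $k$ terminals, and let $\varepsilon,\zeta\in(0,1/2]$. With probability at least $3/4$, Algorithm 1 returns an $(\varepsilon,\zeta)$-substitute with $M=O(\kappa^2k^2/\varepsilon^2)$ uncertain arcs and $O(M^2)$ arcs in total. Moreover, for every $\eta\in(0,1]$, at least three quarters of the shifts $\lambda\in[0,\eta]$ give a network $G_\lambda$ for which*

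$$M=O\!\left(\frac{k^6\log^2(k/\zeta)}{\varepsilon^2\eta^2}\right).$$

*(Proof in Appendix A).*

## 5 Conclusion

For queries of bounded arity, the known part of an undirected network can be replaced by a network of size polynomial in $k$, $1/\varepsilon$ and $\log(1/\zeta)$. The guarantees on values and gradients hold throughout training. Exact replacement can take exponential size.

The result is structural. Our exponent $C$ is too large for practice, and compression helps only when the known part is much larger than its interface. The output is a network, and we do not bound the size of an AC compiled from it. It remains open whether the dependence on $\zeta$ can be removed, and whether directed networks have polynomial substitutes without a shift.

## References

1. Aizenman, M., Kesten, H., Newman, C.M.: Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. Communications in Mathematical Physics **111** (1987)
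2. Badreddine, S., van Krieken, E., Serafini, L., Vergari, A.: Where to approximate in neurosymbolic inference? arXiv:2611.13862 (2026)
3. Chechik, S., Emek, Y., Patt-Shamir, B., Peleg, D.: Sparse reliable graph backbones. Information and Computation **210** (2012)
4. Darwiche, A.: A differential approach to inference in Bayesian networks. Journal of the ACM **50**(3) (2003)
5. Dierckx, L., Dubray, A., Nijssen, S.: Parameter learning using approximate model counting. In: Neural-Symbolic Learning and Reasoning (2024)
6. Feng, W., Fu, Y., Guo, H.: Approximating two-terminal network reliability. arXiv:2608.02523 (2026)
7. Harris, T.E.: A lower bound for the critical probability in a certain percolation process. Proceedings of the Cambridge Philosophical Society **56** (1960)
8. Håstad, J., Razborov, A., Yao, A.: On the shrinkage exponent for read-once formulae. Theoretical Computer Science **141** (1995)
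9. Hutchcroft, T.: Locality of the critical probability for transitive graphs of exponential growth. Annals of Probability **48**(3) (2020)
10. Krauthgamer, R., Rika, I.: Mimicking networks and succinct representations of terminal cuts. In: SODA (2013)
11. Li, H., Schild, A.: Spectral subspace sparsification. In: FOCS (2018)
12. Manhaeve, R., Dumancic, S., Kimmig, A., Demeester, T., De Raedt, L.: DeepProbLog: Neural probabilistic logic programming. In: NeurIPS (2018)
13. Moore, E.F., Shannon, C.E.: Reliable circuits using less reliable relays. Journal of the Franklin Institute **262** (1956)
14. O'Donnell, R., Servedio, R.A.: Learning monotone decision trees in polynomial time. SIAM Journal on Computing **37**(3) (2007)
15. Parchas, P., Papailiou, N., Papadias, D., Bonchi, F.: Uncertain graph sparsification. arXiv:1611.04308 (2016)
16. Reimer, D.: Proof of the van den Berg–Kesten conjecture. Combinatorics, Probability and Computing **9** (2000)

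## A Proof of the Theorems

We first establish the results shared by Theorems 1 and 3. In these results, the network includes its auxiliary edges.

Once $H$ is fixed, a query either does not depend on $\omega$ or reduces to one of finitely many events, which we call *tests*.

- An undirected test is given by a partition $\pi$ of $T$ and a set $U$ of at most $r$ terminals. It holds if $U$ is connected after each block of $\pi$ is merged into one node. There are $Q\le(2k)^k$ such tests.
- A directed test is given by a set $\pi$ of arcs on $T$ and two nonempty subsets of $T$. It holds if $\omega\cup\pi$ contains a path from the first subset to the second. There are $Q\le2^{k^2+2k}$ such tests.

Every test has positive probability, and each $B_S$ is a test.

An edge is *pivotal* for an event if changing its state changes whether the event holds. For an increasing event $A$, we have $\partial_e\Pr[A]=\Pr[e\text{ is pivotal for }A]$.

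We use two inequalities for independent edges. Harris's inequality [7] states that $\Pr[A\cap A']\ge\Pr[A]\Pr[A']$ for increasing events. Reimer's inequality [16] applies to arbitrary events. It states that the probability that the states of two disjoint edge sets certify $A$ and $A'$, respectively, is at most $\Pr[A]\Pr[A']$.

**Lemma 1.** *For every test $A$ and every uncertain edge $e$, we have $0\le q_e\,\partial_e\Pr[A]\le\sigma_e\Pr[A]$.*

*Proof.* Let $A_S$ be the test obtained from $A$ by also merging $S$, or by adding the arc $S$ to $\pi$ in the directed case. Then $B_S\cap A_S\subseteq A$, so Harris's inequality gives

$$\tau_S\Pr[A_S]\le\Pr[A]. \tag{4}$$

Suppose that $e$ is open and pivotal for $A$ in $\omega$. We find an index $S$ and edge sets $Y_e\subseteq Y\subseteq\omega$ such that $e\in Y_e$, the set $Y_e$ certifies $B_S$, and $Y\setminus Y_e$ certifies $A_S$.

**Case** the network is undirected

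Let $Y$ be a minimal subset of $\omega$ that satisfies $A$. After the blocks are merged, $Y$ is a tree containing $e$, and its leaves are blocks that meet $U$. Cut this tree at every block, and let $Y_e$ be the piece containing $e$. In the original network, $Y_e$ is a tree whose leaves form a set $S$ of terminals. Each leaf leads, away from $Y_e$, to a different element of $U$. Hence $2\le|S|\le r$.

**Case** the network is directed

Take a simple path that witnesses $A$, and let $Y$ consist of its arcs in $\omega$. Let $Y_e$ be the segment containing $e$ between consecutive terminals $u$ and $v$. Put $S=(u,v)$.

In both cases $e$ is pivotal for $B_S$, since otherwise $\omega\setminus\{e\}$ would lie in $B_S\cap A_S\subseteq A$. The event that $e$ is open and pivotal for $B_S$ is certified by $Y_e$ together with all closed edges. This certificate is disjoint from $Y\setminus Y_e$. Reimer's inequality and a union bound give

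$$p_e\,\partial_e\Pr[A]\le\sum_S p_e\,\partial_e\tau_S\cdot\Pr[A_S].$$

Multiplying by $q_e/p_e$ and applying (4) proves the lemma. ∎

Let $m_i$ be the number of uncertain edges at the start of iteration $i$. Let $s_i$ be the true score of the edge chosen in that iteration. Put $\nu=\varepsilon^2/(32\log(8Q/\delta))$.

**Lemma 2.** *Fix $a\in[0,1/2)$. With probability at least $1-3\delta/4$, all of the following hold.*

*(i) In every iteration, $s_i\le(2+\sum_e\sigma_e)/m_i$, where the sum uses the current scores.*

*(ii) $\sum_i m_i^{2a-2}\le\log_{3/2}(12/\delta)\cdot M^{2a-1}/(1-2a)$.*

*(iii) Whenever $s_1^2+\dots+s_n^2\le\nu$, the probability of every test after $n$ iterations is within a factor $e^{\pm\varepsilon/2}$ of its initial value.*

*Proof.* We show that each statement fails with probability at most $\delta/4$.

(i) Each ratio in (2) lies in $[1,2]$, because $q_e\partial_e\tau_S\le p_e\partial_e\tau_S\le\tau_S$. Counts accurate to a factor $1+1/(6m_ik^r)$ therefore give every score within $1/m_i$, which implies (i). We request confidences such that the calls of iteration $i$ fail with total probability at most $\delta/(8i^2)$. These probabilities sum to less than $\delta/4$.

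(ii) Let $N_m$ be the number of iterations with $m_i=m$. Then $\Pr[N_m>j]\le2^{-j}$, so $\mathbb E(3/2)^{N_m}\le3$. Let $\bar N$ be the average of the $N_m$ over $m>M$, with weights proportional to $m^{2a-2}$. By convexity, $\mathbb E(3/2)^{\bar N}\le3$. Thus $\bar N\le\log_{3/2}(12/\delta)$ with probability at least $1-\delta/4$. It remains to use $\sum_{m>M}m^{2a-2}\le M^{2a-1}/(1-2a)$.

(iii) Fix a test. Its probability is affine in each $p_e$. By Lemma 1, iteration $i$ multiplies it by $1+\xi_i\alpha_i$, where $\xi_i$ is a fresh uniform sign and $\alpha_i\in[0,s_i]$ is determined before $\xi_i$. For every real $u$,

$$\exp\Big(u\sum_{i\le n}\xi_i\alpha_i-\frac{u^2}{2}\sum_{i\le n}\alpha_i^2\Big)$$

is a nonnegative supermartingale. Apply the maximal inequality with $u=\pm\varepsilon/(4\nu)$. Except with probability $2e^{-\varepsilon^2/(32\nu)}=\delta/(4Q)$, we get $|\sum_{i\le n}\xi_i\alpha_i|\le\varepsilon/4$ whenever $\sum_{i\le n}\alpha_i^2\le\nu$. Since $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$, the logarithm of the probability then changes by at most $\varepsilon/4+\nu\le\varepsilon/2$. A union bound over the tests finishes the proof. ∎

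Call a network *fair* if all its probabilities are $1/2$. The following result is proved in Appendix B.

**Theorem 4.** *There are absolute constants $a\in(0,1/2)$ and $C$ such that the following holds. In a fair undirected network with at most $m$ edges, let $b$ be the number of open edges that are pivotal for connecting two given vertices. Then $\Pr[b\ge j]\le4\exp(-j/(Cm^a))$ for all $j>0$.*

**Lemma 3.** *In an undirected network with $m$ uncertain edges, $\sum_e\sigma_e\le\Lambda m^a$, where $1\le\Lambda=O(r^2k^r\log(k/\zeta))$ does not depend on the probabilities.*

*Proof.* Generate $\omega$ in two stages. First, declare each uncertain edge *fair* with probability $2q_e$, and otherwise fix it in its more likely state. Sample all other edges at this stage too. Second, toss a fair coin for each fair edge.

Fix $S$, and let $b_S$ count the fair edges that are open and pivotal for $B_S$. Then $\mathbb E b_S=\sum_eq_e\partial_e\tau_S$. Fix $u_0\in S$. Every counted edge is pivotal for connecting $u_0$ to some other vertex of $S$. After the first stage, we can contract the open edges, delete the closed ones, and apply Theorem 4. Also, $b_S=0$ outside $B_S$. Hence

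$$\mathbb E b_S\le\int_0^\infty\min\Big(\tau_S,\;4r\,e^{-j/(Crm^a)}\Big)\,dj=Crm^a\,\tau_S\Big(1+\log\frac{4r}{\tau_S}\Big).$$

The auxiliary edges ensure that $\tau_S\ge(\zeta/4k)^r$. Divide by $\tau_S$ and sum over the at most $k^r$ sets $S$. ∎

### A.1 Theorem 1

*Proof.* Assume the conclusions of Lemma 2, with $a$ from Theorem 4. Lemma 3 applies in every iteration, so (i) gives $s_i\le3\Lambda m_i^{a-1}$. By (ii),

$$\sum_i s_i^2\le\frac{9\Lambda^2\log_{3/2}(12/\delta)}{1-2a}\,M^{2a-1}.$$

Since $2a-1$ is a negative absolute constant, this is at most $\nu$ when the exponent in the definition of $M$ is large enough. By (iii), the loop changes the probability of every test by a relative error of at most $\varepsilon$.

Some auxiliary edge is open with probability at most $\zeta/2$. Let $R$ and $\tilde R$ be the initial and final probabilities of a test without the auxiliary edges. Then

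$$(1-\varepsilon)R-\zeta/2\le\tilde R\le(1+\varepsilon)(R+\zeta/2),$$

so $|\tilde R-R|\le\varepsilon R+\zeta$. Lines 9 and 10 do not change these probabilities. Averaging over $H$ gives (1).

The expected number of iterations is at most $2|E(G)|$. Each makes at most $(|E(G)|+1)k^r$ calls, at the accuracy given in Lemma 2. Line 6 replaces $p_e$ by $0$, $1$, $2p_e$ or $2p_e-1$, so denominators do not grow. For $r=2$, every call is a two-terminal reliability problem. We answer it with the FPRAS of [6], using medians to reach the required confidence. ∎

### A.2 Theorem 2

*Proof.* (a) Let $n=k-1$, and let the terminals be $t,u_1,\dots,u_n$. For each nonempty $S\subseteq[n]$, create a new vertex. Join it to each $u_i$ with $i\in S$ with probability $1/2$, and to $t$ with probability $1-y_S$. The extension has a new vertex $s$ and trainable edges $su_i$ and $u_it$. The query is $\{s,t\}$.

For a nonempty $A\subseteq[n]$, open $su_i$ for $i\in A$, open $u_it$ for $i\notin A$, and close the other trainable edges. The query then fails with probability

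$$f_A(y)=\prod_S\Big(2^{-|S\cap A|}+\big(1-2^{-|S\cap A|}\big)\,2^{-|S\setminus A|}\,y_S\Big).$$

At $y=0$,

$$\frac{\partial\log f_A}{\partial y_S}=2^{-|S|}\big(4^{|S\cap A|}-2^{|S\cap A|}\big)=2^{-|S|}\sum_{\emptyset\ne X\subseteq S\cap A}\big(3^{|X|}-1\big).$$

Up to a scaling of its columns, this matrix is $ZDZ^{\mathsf T}$. Here $Z$ is the triangular inclusion matrix of the nonempty subsets, and $D$ is diagonal with positive entries. The matrix is thus invertible, and the image of $(0,1)^{2^n-1}$ under $f$ contains an open subset of $\mathbb R^{2^n-1}$.

Now fix the shape of a circuit with fewer than $2^n-1$ constants, or of a network with fewer than $2^n-1$ uncertain edges. The vectors $(f_A)_A$ that it can produce lie in a polynomial image of a space of smaller dimension, which has measure zero. There are countably many shapes, so some $f(y)$ is produced by none of them.

(b) Put $y=k^{-r(r+1)}/16$ and $\zeta=y^r/16$. For a family $\mathcal F$ of $r$-subsets of $T$, build $G_{\mathcal F}$ by joining a new vertex to each member of $\mathcal F$, with edges of probability $y$. It has at most $k^r$ edges.

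An $r$-set in $\mathcal F$ is connected with probability at least $y^r=16\zeta$. A tree connecting any other $r$-set contains at least two new vertices, and hence at least $r+1$ edges. Such a set is connected with probability at most $(k^ry)^{r+1}=\zeta$. In a $(1/2,\zeta)$-substitute, these probabilities are at least $7\zeta$ and at most $5\zeta/2$, respectively.

Suppose that every $G_{\mathcal F}$ has a substitute with at most $M$ edges. We may assume $1\le M\le k^r$. Rounding its probabilities down to multiples of $\zeta/M$ changes each query by at most $\zeta$, so the rounded network still determines $\mathcal F$. It can be described with $O((M+k)r^3\log k)$ bits. There are $2^{\binom kr}$ families, and the bound follows. ∎

### A.3 Theorem 3

*Proof.* Take $\delta=1/8$, so that $\nu=\Omega(\varepsilon^2/k^2)$. Let $p^0$ be the initial probabilities, and define

$$\Phi(p)=\sum_S\sum_{e\in E(G)}\frac{q_e\,\partial_e\tau_S(p)}{\tau_S(p^0)}.$$

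This function is concave in each coordinate $p_f$. Indeed, the terms with $e\ne f$ are affine in $p_f$, while $q_f$ is concave and $\partial_f\tau_S\ge0$ does not depend on $p_f$. So $\Phi$ is a nonnegative supermartingale along the run. It stays at most $8\kappa$ with probability at least $7/8$.

Assume this, together with the conclusions of Lemma 2 for $a=0$. The total failure probability is less than $1/4$. We show by induction on $n$ that $s_n\le18\kappa/m_n$ and $\sum_{i\le n}s_i^2\le\nu$.

By (iii) and the induction hypothesis, every $\tau_S$ is at least half its initial value at the start of iteration $n$. The scores then sum to at most $2\Phi\le16\kappa$, and (i) gives $s_n\le18\kappa/m_n$. By (ii),

$$\sum_{i\le n}s_i^2\le324\,\kappa^2\log_{3/2}(96)/M.$$

This is at most $\nu$ for a suitable $M=\Theta(\kappa^2k^2/\varepsilon^2)$. We conclude as in Section A.1. The output has at most $2M+k$ vertices, and hence $O(M^2)$ arcs.

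For the last statement, keep the auxiliary arcs fixed while $\lambda$ varies. Since $q_e\le2p_e(1-p_e)$, the scores of $G_\lambda$ sum to at most $2\sum_S\frac{d}{d\lambda}\log\tau_S$. Each $\tau_S$ lies between $(\zeta/4k)^2$ and $1$. The integral of the total score over $[0,\eta]$ is therefore at most $4k^2\log(4k/\zeta)$. By Markov's inequality, $\kappa\le16k^2\log(4k/\zeta)/\eta$ for at least three quarters of the shifts. ∎

## B Bounding the Number of Pivotal Edges

This section proves Theorem 4. We show that a suitable random restriction shrinks every large network, which bounds the mean of $b$ by induction. We then pass from the mean to the tail. All graphs are undirected. The letters $c$ and $C$ denote positive absolute constants that may change between statements.

Every edge is open with the same probability $p$. Each vertex has a weight $\mu(v)\ge\max(1,\deg v)$. We write $\mu(X)$ for the total weight of $X$, and $W=\mu(V)$. A *cluster* is a component of the open subgraph, and $\mathrm{Cl}(Y)$ is the union of the clusters that meet $Y$.

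Suppose that an event $A$ can be decided by adaptively revealing at most $w$ edges. Differentiating the probabilities of the possible transcripts gives

$$\frac{d}{dp}\Pr\nolimits_p[A]=\frac{1}{p(1-p)}\,\mathbb E_p\Big[\mathbf 1_A\sum_{e\text{ revealed}}(\mathbf 1_{e\in\omega}-p)\Big].$$

The inner sum is a stopped martingale, with second moment at most $wp(1-p)$. By Cauchy–Schwarz, for $p\in[1/8,1/2]$,

$$\Big|\frac{d}{dp}\Pr\nolimits_p[A]\Big|\le4\sqrt{w\Pr\nolimits_p[A]}. \tag{5}$$

This applies to the events $\{\mu(\mathrm{Cl}(Y))>w\}$ and $\{w'<\mu(\mathrm{Cl}(Y))\le w\}$. To decide them, explore from $Y$ and stop as soon as the discovered weight exceeds $w$. From now on, $p\in[1/4,1/2]$.

### B.1 Tolls and Marks

Make each open edge a *toll* independently with probability $x\le1/2$. Given a source set $Y$, the *layer* $Z_i$ consists of the vertices whose cheapest open path from $Y$ has exactly $i$ tolls. Put $z_i=\mu(Z_i)$. If a layer is empty, so are all later ones.

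The layers before $Z_i$ are found by revealing only the edges incident to them. Given this information, the later layers are those of a fresh process in the remaining graph. Its sources are the vertices joined to $Z_{i-1}$ by a toll. We call this the *restart property*.

The layer $Z_0$ is a subset of $\mathrm{Cl}(Y)$, and it has the law of $\mathrm{Cl}(Y)$ at parameter $p(1-x)$. So (5) gives $\Pr[z_0\le w<\mu(\mathrm{Cl}(Y))]\le2x\sqrt w$. If $\frac34w<z_0\le w$ and $z_1\ge z_0/2$, then $z_0+z_1>w$. Summing over the thresholds $(3/4)^lw$ for $l\ge0$, and using the restart property, we obtain for every $i$

$$\Pr[\,0<z_i\le w,\ z_{i+1}\ge z_i/2\,]\le15x\sqrt w. \tag{6}$$

For an *intensity* $h\in(0,1]$, we also *mark* each vertex $v$ independently with probability $1-e^{-h\mu(v)}$. A set is marked if it contains a marked vertex.

**Lemma 4.** *Let $x=\sqrt h/300$, and let $\Delta$ be the index of the first marked layer, with $\Delta=\infty$ if there is none. Then $\Pr[j\le\Delta<\infty]\le Ce^{-cj}$.*

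*Proof.* Let $n\ge1$ be the first index such that $z_n\ge z_{n-1}/2$ or $Z_n$ is marked. Call $Z_0,\dots,Z_n$ a *round*. It is *live* if $Z_0,\dots,Z_{n-1}$ are nonempty and unmarked. It is *passed* if it is live and $Z_n$ is unmarked. By the choice of $n$, we have $z_{n-1}\le2^{1-n}z_0$.

The probability that $Z_0$ is unmarked and $z_0>2/h$ is at most $e^{-2}$. By (6),

$$\Pr[\text{passed}]\le e^{-2}+\sum_{i\ge1}15x\sqrt{2^{2-i}/h}<\tfrac12.$$

Similarly, split according to whether $z_0>i/h$, and put $w=i2^{1-i}/h$. Then

$$\Pr[\text{live},\ n=i]\le e^{-i}+15x\sqrt w+hw\le Ce^{-i/4}.$$

The term $hw$ covers the case in which $z_i<z_{i-1}/2$ and $Z_i$ is marked. For a small enough $c$, these bounds give $\mathbb E[e^{c(n+1)};\text{passed}]\le3/4$ and $\mathbb E[e^{cn};\text{live}]\le C$, uniformly over graphs and sources.

After a passed round, restart at layer $n+1$. If $\Delta<\infty$, the layers up to $Z_\Delta$ consist of passed rounds, followed by a single marked layer or by a live round. Therefore $\mathbb E[e^{c\Delta};\Delta<\infty]\le(1+C)\sum_{l\ge0}(3/4)^l$, and Markov's inequality concludes. ∎

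### B.2 Chains

An open edge is *separating* if its removal splits its cluster into two marked parts. A *chain* is a maximal set of separating edges of one cluster that split its marks in the same way.

To describe chains, contract all open edges that are not bridges. In each resulting tree, keep the smallest subtree containing the marked nodes. The chains are the maximal paths in these subtrees whose inner nodes are unmarked and have degree two. This description has three consequences.

- There are at most twice as many chains as marks.
- Removing a chain $e_1,\dots,e_\ell$ splits its cluster into consecutive pieces $X_0,\dots,X_\ell$, of which exactly $X_0$ and $X_\ell$ are marked.
- The inner pieces of different chains are disjoint.

**Lemma 5.** *The expected number $N_h(\ell)$ of chains with at least $\ell$ edges satisfies $N_h(\ell)\le C_1hWe^{-c_1\ell\sqrt h}$, for absolute constants $C_1$ and $c_1\in(0,1]$.*

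*Proof.* We always have $N_h(\ell)\le2hW$. Let $\ell\ge6$ and $j=\lfloor\ell/3\rfloor$, so that $j\ge\ell/4$. The *middle* of a chain with at least $\ell$ edges is the nonempty set $X_{j+1}\cup\dots\cup X_{2j-1}$. Call the chain *heavy* if its middle has weight at least $1/(64h)$, and *light* otherwise.

**Case** the chain is heavy

Let $u$ be in the middle. Every open path from $u$ to a mark crosses all of $e_1,\dots,e_j$ or all of $e_{2j+1},\dots,e_{3j}$. Add tolls as in Lemma 4. If $xj\ge16$, Chebyshev's inequality shows that both lists contain at least $xj/2$ tolls with probability at least $1/2$. Then $xj/2\le\Delta<\infty$ for the source $u$.

By Lemma 4, a fixed vertex thus lies in a middle with probability at most $Ce^{-cj\sqrt h}$. Increasing $C$ covers the case $xj<16$. Middles are disjoint, so summing with the weights $\mu(u)$ bounds the expected number of heavy chains by $C_2hWe^{-c_1\ell\sqrt h}$. Here $C_2$ and $c_1\le1$ are absolute.

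**Case** the chain is light

This requires $64h<1$, since weights are at least one. Add independent marks to raise the intensity to $64h$. With probability at least $1/e$, the middle stays unmarked. The edges $e_{j+1},\dots,e_{2j}$ then lie in one chain for the new marks. Different old chains give different new chains. The expected number of light chains is therefore at most $e\,N_{64h}(j)$.

We now use induction on the least $n$ with $64^nh\ge1$. There are no light chains when $n\le1$. Put $y=\ell\sqrt h$, and note that $j\sqrt{64h}\ge2y$. The two cases give

$$N_h(\ell)\le hWe^{-c_1y}\big(C_2+64e\,C_1e^{-c_1y}\big).$$

Choose $y_0\ge6$ with $64e\cdot e^{-c_1y_0}\le1/2$, and put $C_1=\max(2C_2,2e^{c_1y_0})$. For $y\ge y_0$, we have $\ell\ge6$ and the display proves the claim. For $y<y_0$, it follows from $N_h(\ell)\le2hW$. ∎

Lemma 5 bounds the expected total length of the chains by $O(W\sqrt h)$. At a suitable intensity, the constant can be made as small as we wish.

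**Lemma 6.** *Let $D\ge2$ and $n_0=\lceil D^2e^D\rceil$. For every weighted graph there is an intensity $h\in\{D^{-2},D^{-4},\dots,D^{-2n_0}\}$ with the following property. For $0\le\rho\le\sqrt h$ and $p=(1-\rho)/2$, the expected number of separating edges is at most $12W\sqrt{h/D}$.*

*Proof.* Write $L_v=\mu(\mathrm{Cl}(v))$ and $\beta_v(p)=\Pr_p[1/(Dh)<L_v\le D/h]$. The intervals in this definition are disjoint for the $n_0$ candidate intensities. We can therefore choose $h$ with $\sum_v\mu(v)\beta_v(1/2)\le W/n_0$.

The event defining $\beta_v$ is decided by revealing at most $D/h$ edges. Each revealed edge contributes a factor $1\pm\rho$ to the likelihood ratio of $p$ against $1/2$. Under the parameter $1/2$, this ratio has second moment at most $(1+\rho^2)^{D/h}\le e^D$. Cauchy–Schwarz gives $\beta_v(p)\le e^{D/2}\beta_v(1/2)^{1/2}$. By concavity,

$$\sum_v\mu(v)\sqrt{\beta_v(p)}\le We^{D/4}n_0^{-1/4}\le W/\sqrt D. \tag{7}$$

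Let $F(p)$ be the expected number of marked clusters. Opening an edge lowers their number by one if the edge becomes separating, and leaves it unchanged otherwise. The expected number of separating edges is thus $-pF'(p)$. Moreover,

$$F(p)=\sum_v\mu(v)\,\mathbb E_p\frac{1-e^{-hL_v}}{L_v}=\sum_v\mu(v)\Big(h-\int_0^\infty\psi(w)\Pr\nolimits_p[L_v>w]\,dw\Big),$$

where $\psi(w)=\int_0^hue^{-uw}du\le\min(h^2/2,w^{-2})$. We have

$$\int_0^\infty\psi(w)\,dw=h,\qquad\int_0^\infty\psi(w)\sqrt w\,dw\le3\sqrt h,\qquad\int_{D/h}^\infty\psi(w)\sqrt w\,dw\le2\sqrt{h/D}.$$

Put $w_0=1/(Dh)$. By (5), the derivative of $\Pr_p[L_v>w]$ is always at most $4\sqrt w$. For $w_0<w\le D/h$, write this probability as $\Pr_p[L_v>w_0]-\Pr_p[w_0<L_v\le w]$ and apply (5) to both terms. For all $w\le D/h$, the derivative is then at most $4\sqrt{w_0}+4\sqrt{w\beta_v(p)}$. Hence

$$-F'(p)\le12\sqrt h\sum_v\mu(v)\Big(D^{-1/2}+\sqrt{\beta_v(p)}\Big).$$

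The claim follows from (7) and $p\le1/2$. ∎

### B.3 Random Restrictions

For a fair network $G$ and vertices $s,t$, let $I(G)$ be the expected number of edges that are pivotal for connecting $s$ and $t$.

**Lemma 7.** *There are absolute constants $C_0$ and $\gamma\in(0,1/2)$ such that $I(G)\le C_0\,m^{1/2-\gamma}$ for every fair network with $m$ edges.*

*Proof.* We may assume that $s\ne t$ and that no other vertex is isolated. Given $\rho\in(0,1/2]$, put $p=(1-\rho)/2$. Independently make each edge open with probability $p$, closed with probability $p$, and *free* with probability $\rho$. Contract the open edges and delete the closed ones. Then delete every free edge that lies on no simple $s$–$t$ path. Let $G_\rho$ be the resulting fair network, and let $m_\rho$ be its number of edges. Tossing fair coins for all free edges gives a fair configuration of $G$, so

$$\mathbb E\,I(G_\rho)=\rho\,I(G). \tag{8}$$

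We claim that there are absolute constants $m_0$ and $\rho_0>0$ such that, if $m\ge m_0$, some $\rho\in[\rho_0,1/2]$ satisfies

$$\mathbb E\,m_\rho\le\rho^2m/2. \tag{9}$$

Set $\mu(s)=\mu(t)=2m$, and $\mu(v)=\deg v$ for the other vertices. Then $W\le6m$. Let $D$ be a large constant, fixed below. Take $h$ from Lemma 6, and put $\rho=c_1\sqrt h/17$ and $m_0=D^{2n_0}$. Then $\rho\ge\rho_0:=c_1D^{-n_0}/17$. Since $hm\ge1$, both $s$ and $t$ are marked with probability at least $1/2$, independently of the restriction.

A *link* is a simple path of free edges in the contracted graph whose two end nodes are marked and whose inner nodes are not. When $s$ and $t$ are marked, every edge of $G_\rho$ lies on a link. So $\mathbb E\,m_\rho$ is at most twice the expected total length of all links.

Let $O$ be the set of open edges, and let $\Gamma$ be a link. In the configuration $\omega=O\cup\Gamma$, the edges of $\Gamma$ are separating and lie in a single chain. For a given pair $(\omega,\Gamma)$, the probability that $O=\omega\setminus\Gamma$ and that all of $\Gamma$ is free equals $(\rho/p)^{|\Gamma|}\Pr_p[\omega]$. Summing over the subsets $\Gamma$ of a chain of length $\ell$ gives

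$$\sum_\Gamma|\Gamma|(\rho/p)^{|\Gamma|}=\ell\,\frac\rho p\Big(1+\frac\rho p\Big)^{\ell-1}\le4\rho\,\ell e^{4\rho\ell}.$$

In the next display, sums range over the chains at parameter $p$, and $\ell$ is the length of a chain. Cauchy–Schwarz gives

$$\mathbb E\,m_\rho\le8\rho\,\mathbb E\sum\ell e^{4\rho\ell}\le8\rho\Big(\mathbb E\sum\ell\Big)^{1/2}\Big(\mathbb E\sum\ell e^{8\rho\ell}\Big)^{1/2}.$$

By Lemma 6, $\mathbb E\sum\ell\le C\rho m/\sqrt D$. The increment of $\ell e^{8\rho\ell}$ from $\ell-1$ to $\ell$ is at most $e^{16\rho\ell}$. So Lemma 5 gives

$$\mathbb E\sum\ell e^{8\rho\ell}\le\sum_{j\ge1}e^{16\rho j}N_h(j)\le C_1hW\sum_{j\ge1}e^{-\rho j}\le C\rho m.$$

These constants do not depend on $D$. Thus $\mathbb E\,m_\rho\le CD^{-1/4}\rho^2m$, and a large absolute $D$ gives (9).

Choose $\alpha=1/2-\gamma$ so close to $1/2$ that $2^{-\alpha}\rho_0^{2\alpha-1}<1$. Among the nonempty fair networks of at most a given size, let $G$ maximize the ratio $K=I(G)/m^\alpha$. Then $K>0$. If $G$ had $m\ge m_0$ edges, then (8), Jensen's inequality and (9) would give

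$$I(G)\le\frac K\rho\,\mathbb E\,m_\rho^\alpha\le\frac K\rho\Big(\frac{\rho^2m}2\Big)^\alpha<Km^\alpha,$$

a contradiction. Hence $m<m_0$, and $K\le m_0$. This bound does not depend on the given size. ∎

### B.4 Theorem 4

*Proof.* We may assume that the network has exactly $m$ edges and no isolated vertices. Put $\mu(v)=\deg v$, so that $W=2m$. Since $b\le m$, bounded values of $m$ are covered by increasing $C$. Let $m$ be large, and add tolls with probability $x=m^{-1/2+\gamma/4}$.

Consider any source set $Y$ in any induced subgraph. For $p\in[1/4,1/2]$, we can generate the open edges by keeping each edge with probability $2p$ and then tossing fair coins. Merge $Y$ into one vertex and apply Lemma 7 to the kept edges. This gives

$$\frac d{dp}\Pr\nolimits_p[v\in\mathrm{Cl}(Y)]\le2C_0m^{1/2-\gamma}$$

for every vertex $v$. Integrate from $(1-x)/2$ to $1/2$, and sum with the weights $\mu(v)$. We obtain

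$$\mathbb E\sum_{i\ge1}z_i\le w/4,\qquad\text{where } w=8C_0\,x\,m^{3/2-\gamma}.$$

Let $J=\lceil\log_2m\rceil+3$. If $Z_J\ne\emptyset$, then $z_{i+1}\ge z_i/2>0$ for some $1\le i<J$, since otherwise $z_J<2^{1-J}W<1$. By Markov's inequality and (6),

$$\Pr[Z_J\ne\emptyset]\le\frac14+15Jx\sqrt w=\frac14+O\big(m^{-\gamma/8}\log m\big)\le\frac12.$$

This bound holds for all sources in all induced subgraphs. The restart property therefore gives $\Pr[Z_i\ne\emptyset]\le2\cdot2^{-i/(J+1)}$ for every $i$.

Finally, let the two given vertices be $s$ and $t$, and take $Y=\{s\}$. If $b\ge j$, then $s$ and $t$ are connected, and every open path between them uses all $b$ open pivotal edges. If $xj\ge8$, Chebyshev's inequality shows that at least $xj/2$ of these edges are tolls with probability at least $1/2$. In that case, layer $\lceil xj/2\rceil$ is nonempty. Hence

$$\Pr[b\ge j]\le4\cdot2^{-xj/(2J+2)}.$$

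For $xj<8$, the right-hand side is at least one, so the bound holds for all $j$. Since $(2J+2)/x=O(m^{1/2-\gamma/8})$, the theorem follows with $a=1/2-\gamma/8$. ∎
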